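# SEPARABLE PROGRAMS OF FIXED SIZE ARE PPAD-HARD WHEN ONLY CIRCUITS FOR THE MARGINAL COSTS ARE GIVEN

Claude

*Autonomous unpublished manuscript*

We add a separable term to a box constrained quadratic program, and specify this term only through its derivatives, the marginal costs. These are piecewise linear functions of one variable, not necessarily monotone, whose values at exponentially many breakpoints are given by Boolean circuits. We construct one fixed 0–1 matrix for the quadratic term such that

(a) finding a KKT point is PPAD-complete, and

(b) finding a local minimum is PPADS-hard.

Both problems lie in PLS when the objective function can also be evaluated. We deduce that finding a Wardrop equilibrium is PPAD-complete on one fixed network with a single origin and destination, where the arcs leaving the origin have costs of the above kind and all other arcs have fixed linear costs.

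*Key words:* Separable programming, KKT point, local minimum, Wardrop equilibrium, PPAD-complete.

## 1. Introduction

Consider the program

$$\begin{aligned}&\text{minimize}\quad \theta(y)=\tfrac12\,y^{\mathrm T}Dy+\sum_{j=1}^k\int_0^{y_j}c_j(t)\,dt\\&\text{subject to}\quad 0\le y_j\le 1,\quad j=1,\dots,k,\end{aligned}\tag{1}$$

where $D$ is a symmetric integer matrix and the *marginal costs* $c_j$ are continuous. Introducing variables for the sums $y_i+y_j$ turns (1) into a separable program with linear constraints. We keep $k$ and $D$ fixed, so that the input consists only of the $c_j$. The gradient of $\theta$ is then easy to evaluate, but $\theta$ itself need not be.

We use the following abbreviations.

- KKT: Karush–Kuhn–Tucker.
- PLS: the class of search problems solvable by descent on a computable objective.
- PPAD: the class of search problems reducible to Brouwer's fixed point problem [15].
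- PPADS: a class containing PPAD, defined in Section 2.
- CLS: the class PPAD ∩ PLS (see [9]).

Murty and Kabadi [14] proved that recognizing a local minimum of (1) is co-NP-complete when all $c_j=0$ and $D$ is the input. They proposed descent to a KKT point as a more realistic goal. They also argued, informally, against fixed point methods that never compute an objective value. We prove lower bounds for finding KKT points and local minima when that value is not supplied.

For a smooth function on a square, given together with its gradient, finding an approximate KKT point is CLS-complete [9]. The same holds for box constrained quadratic programs of growing size [10], and for mixed equilibria of congestion games [2, 3]. Algorithms that see only derivatives were studied in an oracle model in [7]. The closest earlier result is in [16]: finding an approximate KKT point on the square is PPAD-complete if the input is a circuit for a vector field that is *promised* to be a gradient.

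That result allows the field to be an arbitrary gradient in two variables. In (1), and in traffic equilibrium [5], the objective exists for a structural reason, and the only quantities that cannot be evaluated are a fixed number of integrals in one variable. No promise is involved. We show that the KKT problem is nevertheless PPAD-complete (Theorem 1), that finding a local minimum is PPADS-hard (Theorem 2), and that the first result extends to single commodity network flows (Theorem 3). To our knowledge these three results are new. They use exponentially many breakpoints, and exact solutions or exponentially small tolerances.

Lemma 2 below is in the spirit of Alberti's theorem that every vector field is a gradient outside a small set [1]. It also yields the hardness result of [16], which we do not claim as new. The main new step is Lemma 3, which compresses an exponentially long sum of functions of two variables into a fixed number of integrals in one variable. It addresses grid points as in Kolmogorov's superposition theorem [12]. Lemma 4 simulates gates by penalties, following the idea of [3, 10], and uses Fenchel–Young penalties as in [11].

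## 2. With objective values, descent solves these problems

A *table* on $[0,b]$, for a positive integer $b$, is a Boolean circuit that assigns a rational number to each multiple of a step $2^{-m}$ in $[0,b]$. It represents the piecewise linear interpolant of these numbers.

A point $y$ of a box is an *$\varepsilon$-KKT point* of a function $f$ if, for every $j$,

- $\partial_jf(y)\le\varepsilon$ unless $y_j$ is at its lower bound, and
- $\partial_jf(y)\ge-\varepsilon$ unless $y_j$ is at its upper bound.

For $\varepsilon=0$ it is a KKT point. A coordinate strictly between its bounds is *free*. An $\varepsilon$-KKT point is an *$\varepsilon$-second order point* if also $v^{\mathrm T}\nabla^2f(y)v\ge-\varepsilon|v|^2$ for every $v$ supported on the free coordinates.

For fixed $D$ we study two problems, whose input is a list of tables $c_1,\dots,c_k$ on $[0,1]$.

**Problem 1.** Find a rational KKT point of (1).

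**Problem 2.** Find a rational local minimum of (1).

The reductions start from a directed graph on $\{0,\dots,N-1\}$, with all indegrees and outdegrees at most one, given by successor and predecessor circuits. A *source* has an outgoing arc and no incoming arc, and a *sink* has the reverse. Vertex $0$ is a source.

**Problem 3.** Find a sink, or a source other than $0$.

**Problem 4.** Find a sink.

These are the defining complete problems of PPAD and PPADS, respectively [4, 15]. Relative to suitable oracles, PPAD is not contained in PLS [13], and PPADS is not contained in PPAD [4].

**Lemma 1.** *Fix $D$. Problem 1 is in PPAD. Problem 2 always has a solution of polynomial size, and solutions can be checked in polynomial time. If a polynomial time procedure for evaluating $\theta$ is also supplied, both problems are in PLS.*

**Proof.** The KKT points are the fixed points of $y\mapsto\Pi(y-\nabla\theta(y))$, where $\Pi$ is projection onto the box. This map has an at most exponential Lipschitz constant, so finding a point with exponentially small residual is in PPAD [15]. The map is affine on each of a family of polytopes with descriptions of polynomial size, and we can find one containing that point. Minimizing the sup norm of the residual over this polytope is a linear program. Its value is either $0$ or at least an inverse exponential that does not depend on the accuracy used. For high enough accuracy it is therefore $0$, and we obtain an exact fixed point.

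The breakpoints divide the box into cells. On each cell, $\theta$ is a quadratic known up to an additive constant. The stationary points of its restriction to a face form a polytope on which it is constant. Examining the $3^k$ faces gives a rational minimizer over the cell in polynomial time. In particular, some global minimum has polynomial size. Local minimality of a point involves at most $2^k$ cells. It is expressed by a formula of fixed size over the reals, hence by a fixed set of polynomial sign tests on the local data.

If $\theta$ can be evaluated, give each cell the minimum of $\theta$ over it as its cost, and call two cells neighbors if they touch. This is a PLS problem. A minimizer in a locally optimal cell is a local minimum of (1), and so is a KKT point. □

## 3. How hard is it to find a KKT point from marginal costs alone?

Let $X=[0,1]^2$. Fix a graph as in Problems 3 and 4, with description length $n$, so that $N\le2^n$. All functions below may depend on this instance.

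A function is *computable* if its value at a rational point is rational and can be found in polynomial time. It is *regular* if it is $C^2$ and, on every ball about $0$ of radius $2^{\mathrm{poly}(n)}$, it and its derivatives of order at most two are bounded and Lipschitz, with constants $2^{\mathrm{poly}(n)}$. Products and compositions of two regular functions are regular. So are sums of exponentially many uniformly regular functions.

In each lemma one small parameter is chosen last. We write $O(t)$ for a quantity bounded by $2^{\mathrm{poly}(n)}t$, where the polynomial does not depend on that parameter. Any tolerance $2^{-\mathrm{poly}(n)}$ can thus be met by a parameter with polynomially many digits. All our tolerances are of this form.

We use the step function $\sigma$ that equals $0$ for $t\le0$, equals $6t^5-15t^4+10t^3$ on $[0,1]$, and equals $1$ for $t\ge1$. It is regular, and $0\le\sigma'\le2$.

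The plan is as follows. Lemma 2 turns a vector field into a long sum, and Lemma 3 replaces the sum by a formula of fixed size. Lemmas 4 and 5 turn the formula into an instance of (1).

### From a vector field to a sparse sum

Call a function $f=f_*+\sum_{u=0}^{N-1}f_u$ on $\mathbb R^2$ a *sparse sum* if the following conditions hold.

- The terms are regular and computable, uniformly in $u$.
- There is a number $h=2^{-\mathrm{poly}(n)}$, with $1/h$ an integer, such that for each rational $x$ we can list in polynomial time a set of indices outside which every $f_u$ is constant on $\{x':|x'-x|_\infty\le h\}$.

To construct one, let $h\le1/N$ be a power of $1/2$. For each integer $i$, call $[ih,(i+1)h]$ a *slot*, and label it with the vertex $i \bmod N$. Define

$$\pi_u(t)=Nh\sum_{i\equiv u \ (\mathrm{mod}\ N)}\big(\sigma(t/h-i)-\sigma(-i)\big).$$

This is a computable nondecreasing staircase. It fixes all multiples of $Nh$ and rises only in slots labelled $u$. Hence

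$$|\pi_u(t)-t|\le Nh,\qquad 0\le\pi_u'\le2N.\tag{2}$$

Apply $\pi_u$ to vectors coordinatewise. For a regular computable field $V:\mathbb R^2\to\mathbb R^2$, put

$$f_V(x)=V(x)\cdot(x-\pi_0x)+\sum_{u\to v}V(\pi_ux)\cdot(\pi_ux-\pi_vx),\tag{3}$$

where the sum is over the arcs of the graph.

**Lemma 2.** *The function $f_V$ is a sparse sum. If $x\in X$ and neither coordinate of $x$ lies in a slot labelled by a sink, then there are numbers $m_1,m_2\ge1$ with*

$$\partial_af_V(x)=m_aV_a(x)+O(h),\qquad a=1,2.$$

**Proof.** Let $f_*$ be the first term of (3). Let $f_u$ be the term of the arc leaving $u$, or zero if there is no such arc. An interval of length $2h$ meets the interiors of at most three slots. So at most six of the maps $\pi_u$ are nonconstant on a square of radius $h$. The required list consists of these vertices and their predecessors.

Let $w$ label a slot containing $x_a$. Then $\pi_u'(x_a)=0$ for all $u\ne w$. Differentiate (3) with respect to $x_a$. Only the first term and the arcs at $w$ contribute. By (2), the terms in which $V$ is differentiated are $O(h)$, and in the other terms we may replace $V(\pi_ux)$ by $V(x)$ with error $O(h)$. This gives

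$$\partial_af_V(x)=\big(1+d(w)\pi_w'(x_a)\big)V_a(x)+O(h),$$

where $d(w)$ is the outdegree of $w$ minus its indegree, less one if $w=0$. We have $d(w)\ge0$ unless $w$ is a sink. □

### From a sparse sum to a formula of fixed size

**Lemma 3.** *Given a sparse sum $f$ and a tolerance $\varepsilon$, we can construct*

$$F(x)=\sum_{i=1}^{51}\Theta_i(q_i(x))\tag{4}$$

*whose partial derivatives of orders one and two are within $\varepsilon$ of those of $f$ on $X$. Each $\Theta_i$ is a regular function of one variable with computable derivative. The $q_i$ are obtained from $x_1,x_2$ by additions, multiplications, and regular computable functions of one variable. The number and wiring of these operations do not depend on $f$ or $\varepsilon$.*

**Proof.** *Addresses.* Let $B$ be the cubic B-spline, the fourfold convolution of the indicator of $[-\frac12,\frac12]$. It is regular, computable, and positive exactly on $(-2,2)$. Its integer translates sum to $1$.

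For a residue $i$ modulo $5$, put $b_i(t)=\sum_{p\equiv i}B(t-p)$. Let $a_i(t)$ equal $p$ on $[p-2,p+2]$ and $p+5\sigma(t-p-2)$ on $[p+2,p+3]$, for each $p\equiv i$.

Let $M\ge2$ be an integer. The address $\iota(p)=p_1+7Mp_2$ is injective, and easily inverted, on $P=\{p\in\mathbb Z^2:|p|_\infty\le3M\}$. Number the pairs of residues $(i,j)$ by $r=1,\dots,25$, and set

$$\lambda_r(x)=b_i(Mx_1)\,b_j(Mx_2),\qquad \kappa_r(x)=a_i(Mx_1)+7M\,a_j(Mx_2).$$

The $\lambda_r$ are nonnegative and sum to $1$. If $x\in[-2,2]^2$ and $\lambda_r(x)>0$, exactly one point $p_r\in P$ of class $r$ satisfies $|Mx-p_r|_\infty<2$, and $\kappa_r(x)=\iota(p_r)$.

*The long sum.* Take $M=2/h$, and define

$$\Phi(t)=\sum_{p\in P}\sum_{u=0}^{N-1}f_u(p/M)\,\sigma\big(t-N\iota(p)-u\big).$$

This function is regular. At any $t$, at most one term has a nonzero derivative, so $\Phi'$ is computable. For $p\in P$ and $0\le s\le N$,

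$$\Phi(N\iota(p)+s)-\Phi(N\iota(p))=\sum_uf_u(p/M)\,\sigma(s-u).\tag{5}$$

We now divide the range of summation among the grid points near $x$. Put $s_0=0$ and $s_r=N(\lambda_1+\dots+\lambda_r)$, so that $s_{25}=N$. Define

$$\Psi=\sum_{r=1}^{25}\big(\Phi(N\kappa_r+s_r)-\Phi(N\kappa_r+s_{r-1})\big).$$

If $\lambda_r(x)=0$, the $r$th term vanishes at $x$, whatever the value of $\kappa_r(x)$. Therefore (5) gives, on $[-2,2]^2$,

$$\Psi=\sum_u\Psi_u,\qquad \Psi_u(x)=\sum_{r:\lambda_r(x)>0}\big(\sigma(s_r-u)-\sigma(s_{r-1}-u)\big)f_u(p_r/M).$$

The coefficients in $\Psi_u$ are nonnegative and sum to $\sigma(N-u)-\sigma(-u)=1$. The points $p_r/M$ are within $h$ of $x$. Hence $\Psi_u(x)=f_u(x)$ for every $u$ outside the list for $x$. It follows that the regular function

$$G=f-\Psi$$

is computable on $[-2,2]^2$: it equals $f_*$ plus the sum of $f_u-\Psi_u$ over the listed indices.

*The remainder.* Take a second, large integer $\bar M$, with corresponding functions $\bar\iota,\bar\lambda_r,\bar\kappa_r$. Let

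$$S(x)=\sum_{p\in\mathbb Z^2}G(p/\bar M)\,B(\bar Mx_1-p_1)\,B(\bar Mx_2-p_2).\tag{6}$$

Differentiating a B-spline series replaces its coefficients by their difference quotients and lowers the degree of the spline. So for $|\alpha|\le2$, the derivative $\partial^\alpha S(x)$ is a convex combination of difference quotients of $G$ of order $\alpha$. Each of these is an average of $\partial^\alpha G$ over points within $2/\bar M$ of $x$ in each coordinate. Thus $\partial^\alpha(S-G)=O(1/\bar M)$ on $X$.

The function

$$T(t)=\sum_{|p|_\infty\le2\bar M}G(p/\bar M)\big(\sigma(t-\bar\iota(p)+1)-\sigma(t-\bar\iota(p))\big)$$

is regular and computable, and $T(\bar\iota(p))=G(p/\bar M)$ for these $p$. On $X$ we therefore have $S=\sum_r\bar\lambda_r\,T(\bar\kappa_r)$.

Take $F=\Psi+S$ with $\bar M$ large. This has the form (4), with fifty of the $\Theta_i$ equal to $\pm\Phi$ and the last equal to the identity. □

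### From the formula to a fixed matrix

**Lemma 4.** *There is a fixed graph on vertices $1,\dots,k$, with adjacency matrix $D$, that has the following property. For $F$ as in Lemma 3 there is a box*

$$Z=X\times\prod_{j=3}^k[-R_j,R_j],$$

*with integers $R_j\le2^{\mathrm{poly}(n)}$, and for each sufficiently small $\tau>0$ there is a function*

$$W(z)=\tfrac12z^{\mathrm T}Dz+\sum_{j=1}^kC_j(z_j)$$

*such that:*

(i) *the $C_j$ are regular, and their derivatives can be evaluated to any tolerance in polynomial time;*

(ii) *if $z$ is a $\tau^2$-KKT point of $W$ on $Z$, then $x=(z_1,z_2)$ is an $O(\tau)$-KKT point of $F$ on $X$;*

(iii) *the same implication holds for second order points.*

**Proof.** *Gates.* Starting from $z_1=x_1$ and $z_2=x_2$, we compute the $q_i$ by gates

$$z_j=-\psi_j(\ell_j(z)),\qquad \ell_j(z)=\sum_{i\in I_j}z_i,\qquad j=3,\dots,k.\tag{7}$$

Here $I_j$ consists of one or two indices smaller than $j$. Each $\psi_j$ is regular and computable, with $\psi_j'\ge1$ on $\mathbb R$, and is the identity when $|I_j|=2$.

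Negation is such a gate. To add two numbers, negate each by a new gate and feed the two results to a gate with two inputs. Products reduce to sums and functions of one variable, since $ab=\frac14(a+b)^2-\frac14(a-b)^2$.

To apply a function $g$ of one variable, first multiply it by the cutoff $\sigma(t+R+1)\sigma(R+1-t)$, where $R=2^{\mathrm{poly}(n)}$ exceeds the absolute value of every argument that $g$ receives for $x\in X$. Then $|g'|\le\Lambda-1$ on $\mathbb R$ for some $\Lambda=2^{\mathrm{poly}(n)}$. Now $g$ is the difference of $g(t)+\Lambda t$ and $\Lambda t$, both of which are allowed in (7).

The resulting $k$ and $I_j$ are fixed. Let $z^*(x)$ be the vector computed by (7). After renumbering the $\Theta_i$, and using zero functions at the other nodes, we have $F(x)=\sum_j\Theta_j(z_j^*(x))$ on $X$.

*The objective.* Let $A_j$ and $A_j^*$ be the primitives of $\psi_j$ and $\psi_j^{-1}$ that vanish at $0$. Define

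$$W(z)=\sum_{j\ge3}\Big(A_j(\ell_j(z))+A_j^*(-z_j)+z_j\,\ell_j(z)\Big)+\tau\sum_j\Theta_j(z_j).$$

The only terms involving two variables are $z_iz_j$ for $i\in I_j$, and $z_iz_{i'}$ when $I_j=\{i,i'\}$. No pair occurs twice, because each gate with two inputs has its own new inputs. These pairs are the edges of our graph. Each $C_j'$ is a sum of functions among $\psi_m(t)$, $-\psi_j^{-1}(-t)$ and $\tau\Theta_j'(t)$. The inverses are regular and can be evaluated by bisection, which proves (i).

Set $R_1=R_2=1$. Choose $R_j$ to bound $|\psi_j(t)|$ for $|t|\le1+\sum_{i\in I_j}R_i$.

*First order conditions.* Let $z$ be a $\tau^2$-KKT point, and write $\ell_j=\ell_j(z)$. Define the residual $r_j$ by $z_j=-\psi_j(\ell_j-r_j)$. For every vector $v$,

$$\nabla W(z)\cdot v=\sum_{j\ge3}\Big(r_jv_j+\big(\psi_j(\ell_j)-\psi_j(\ell_j-r_j)\big)\ell_j(v)\Big)+\tau\sum_j\Theta_j'(z_j)v_j.\tag{8}$$

We claim that $z_j$ is free and $r_j=O(\tau)$ for every $j\ge3$. Suppose this holds for all larger indices. Then (8) gives $\partial_jW=r_j+O(\tau)$. If $z_j=R_j$, then $r_j\ge1$. If $z_j=-R_j$, then $r_j\le-1$. For small $\tau$, both cases contradict the $\tau^2$-KKT conditions. So $z_j$ is free, $|\partial_jW|\le\tau^2$, and $r_j=O(\tau)$. The claim follows by backward induction, which has a fixed number of steps.

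Forward induction now gives $z=z^*(x)+O(\tau)$. Writing $\ell_j^*=\ell_j(z^*(x))$, we obtain from (8)

$$\nabla W(z)\cdot v=\sum_{j\ge3}r_j\big(v_j+\psi_j'(\ell_j^*)\ell_j(v)\big)+\tau\sum_j\Theta_j'(z_j^*)v_j+O(\tau^2|v|).\tag{9}$$

Let $e\in\mathbb R^2$ be a unit vector, and let $\dot z$ and $\ddot z$ be the first two derivatives of $z^*$ at $x$ in direction $e$. Both are $O(1)$. Differentiating (7) gives

$$\dot z_j+\psi_j'(\ell_j^*)\ell_j(\dot z)=0,\qquad \ddot z_j+\psi_j'(\ell_j^*)\ell_j(\ddot z)=-\psi_j''(\ell_j^*)\ell_j(\dot z)^2.\tag{10}$$

Take $e$ to be the $a$th coordinate vector, and put $v=\dot z$ in (9). The first sum vanishes. Since $|\partial_jW|\le\tau^2$ for $j\ge3$, we get

$$\partial_aW(z)=\tau\,\partial_aF(x)+O(\tau^2),\qquad a=1,2.$$

This proves (ii).

*Second order conditions.* Put $v=\ddot z$ in (9). Its first two coordinates are zero, so the left side is $O(\tau^2)$. By (10),

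$$\sum_{j\ge3}r_j\psi_j''(\ell_j^*)\ell_j(\dot z)^2=\tau\sum_j\Theta_j'(z_j^*)\ddot z_j+O(\tau^2).\tag{11}$$

For gate $j$, write $\alpha=\psi_j'(\ell_j)$, $\beta=\psi_j'(\ell_j-r_j)$ and $\gamma=\psi_j'(\ell_j^*)$. Its contribution to $\dot z^{\mathrm T}\nabla^2W(z)\dot z$ is

$$\alpha\,\ell_j(\dot z)^2+2\dot z_j\ell_j(\dot z)+\frac{\dot z_j^2}{\beta}=\Big(\alpha-\beta+\frac{(\beta-\gamma)^2}{\beta}\Big)\ell_j(\dot z)^2.$$

Here $\alpha-\beta=r_j\psi_j''(\ell_j^*)+O(\tau^2)$, $\beta-\gamma=O(\tau)$, and $\beta\ge1$. Summing over the gates, adding the $\Theta_j$ terms, and using (11), we find

$$\dot z^{\mathrm T}\nabla^2W(z)\dot z=\tau\sum_j\big(\Theta_j'(z_j^*)\ddot z_j+\Theta_j''(z_j^*)\dot z_j^2\big)+O(\tau^2)=\tau\,e^{\mathrm T}\nabla^2F(x)e+O(\tau^2).$$

If $e$ is supported on the free coordinates of $x$, then $\dot z$ is supported on those of $z$. This proves (iii). □

From now on, $D$ is the matrix of Lemma 4.

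**Lemma 5.** *Given a sparse sum $f$ and a tolerance $\varepsilon$, we can construct in polynomial time tables $c_1,\dots,c_k$, a number $\zeta>0$, and a computable map from $[0,1]^k$ to $X$. The map takes $\zeta$-KKT points of (1) to $\varepsilon$-KKT points of $f$, and local minima of (1) to $\varepsilon$-second order points of $f$.*

**Proof.** By Lemmas 3 and 4, it suffices to obtain such points for $W$, with a smaller tolerance.

Move the lower corner of $Z$ to the origin. Divide all variables by a common power of two $b$ that exceeds the side lengths, and divide $W$ by $b^2$. This preserves the matrix $D$ and the Hessian, and divides the gradient by $b$. So we may assume that $Z=\prod_j[0,\beta_j]$, with dyadic $\beta_j\le1$.

Let $\zeta$ be a small power of $1/2$. On $[0,\beta_j]$, let $c_j$ tabulate $C_j'$ with step $\zeta$ and with error at most $\zeta^2$ at the breakpoints. Then $c_j=C_j'+O(\zeta)$ there, and the slopes of $c_j$ are within $O(\zeta)$ of $C_j''$. Continue $c_j$ on $[\beta_j,1]$ with slope $1/\zeta$.

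Let $y$ be a $\zeta$-KKT point of (1), and put $z_j=\min(y_j,\beta_j)$. If $y_j>\beta_j$, then $c_j(y_j)+(Dy)_j\le\zeta$. Since $Dy\ge0$, this forces $y_j-\beta_j=O(\zeta)$. Thus $Dz=Dy+O(\zeta)$. Also $c_j(z_j)\le c_j(y_j)$, with equality unless $z_j$ is at its upper bound. Hence $z$ is an $O(\zeta)$-KKT point of $W$.

Suppose that $y$ is a local minimum, and let $v$ be supported on the free coordinates of $z$. These coordinates of $y$ and $z$ agree, and $\nabla\theta(y)\cdot v=0$. For small $s>0$,

$$0\le\theta(y+sv)-\theta(y)=\tfrac12s^2\Big(v^{\mathrm T}Dv+\sum_j\mu_jv_j^2\Big),$$

where $\mu_j$ is a one-sided slope of $c_j$ at $y_j$. Therefore $v^{\mathrm T}\nabla^2W(z)v\ge-O(\zeta)|v|^2$. □

**Theorem 1.** *For the fixed 0–1 matrix $D$ of Lemma 4, with marginal costs given by tables, Problem 1 is PPAD-complete. It remains so if an $\varepsilon$-KKT point is accepted, where $\varepsilon>0$ is part of the input and is written in binary.*

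**Proof.** Membership is in Lemma 1. For hardness we use the theorem of Chen and Deng [6] in its continuous form. From an instance of Problem 3 one can construct a number $\delta=2^{-\mathrm{poly}(n)}$ and a computable map $g:X\to X$, with Lipschitz constant $2^{\mathrm{poly}(n)}$, such that any rational $x$ with $|g(x)-x|_\infty\le\delta$ yields a solution in polynomial time.

Extend $g$ to the plane by projection onto $X$, and smooth it by a series of the form (6). This gives a regular computable map $\tilde g$ with values in $X$, within $\delta/2$ of $g$ on $X$. Put $V(x)=x-\tilde g(x)$. Form $f_V$ from the same graph, with $h$ so small that the error in Lemma 2 is at most $\delta/4$. Apply Lemma 5 with $\varepsilon=\delta/4$.

A $\zeta$-KKT point of (1) now gives a $\delta/4$-KKT point $x$ of $f_V$. If a coordinate of $x$ lies in a slot labelled by a sink, that label solves Problem 3.

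Otherwise Lemma 2 applies. If $x_a>0$, then $m_aV_a(x)\le\delta/2$, and hence $V_a(x)\le\delta/2$. If $x_a=0$, then $V_a(x)=-\tilde g_a(x)\le0$. In the same way $V_a(x)\ge-\delta/2$. Thus $|g(x)-x|_\infty\le\delta$, and again we solve Problem 3. □

## 4. How hard is it to find a local minimum?

A field that points outward on the boundary of $X$ must have a zero. That zero can be made a local maximum of the objective, with descent directions circulating around it. Every local minimum then reveals a sink.

**Theorem 2.** *For the same matrix $D$, with marginal costs given by tables, Problem 2 is PPADS-hard.*

**Proof.** Take an instance of Problem 4. Write $\xi=x-(\frac12,\frac12)$, $\xi^\perp=(-\xi_2,\xi_1)$ and $\rho=20|\xi|^2$. Define

$$V(x)=\big(2\sigma(\rho-3)-\sigma(\rho-1)\big)\xi+\big(\sigma(\rho-2)-\sigma(\rho-4)\big)\xi^\perp,$$

$$Q(x)=-\frac1{40}\int_0^\rho\big(1-\sigma(t-1)\big)\,dt.$$

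Both are regular and computable, and $\nabla Q=-(1-\sigma(\rho-1))\xi$. Choose $h$ so that $Nh$ and the error in Lemma 2 are at most $1/100$. The function $f=Q+f_V$ is a sparse sum. By Lemma 5, it suffices to recover a sink from a $1/100$-second order point $x$ of $f$.

Suppose that neither coordinate of $x$ lies in a slot labelled by a sink. Then $\partial_af(x)$ is within $1/100$ of

$$w_a=\partial_aQ(x)+m_aV_a(x),\qquad m_a\ge1.$$

On the boundary of $X$ we have $\rho\ge5$, so $w_a=m_a\xi_a$. This is at least $1/2$ if $x_a=1$, and at most $-1/2$ if $x_a=0$. Both contradict the approximate KKT conditions. Hence $x$ is interior, and $|w_a|\le1/50$ for $a=1,2$.

We next show that $|w|\ge|\xi|$. If $\rho\le2$, then

$$w_a=-\big(1+(m_a-1)\sigma(\rho-1)\big)\xi_a.$$

If $\rho\ge2$, then $\nabla Q=0$, and at least one of the two coefficients in $V$ has absolute value $1$. In this case $|w|\ge|V|\ge|\xi|$.

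It follows that $|\xi|<0.03$. By (2), for $x'$ near $x$, the point $x'$ and all the points $\pi_ux'$ lie in the disc $\rho<1$, where $V$ vanishes. So $f=Q=-\frac12|\xi|^2$ near $x$. Its Hessian is $-I$, contrary to the second order condition.

Thus one of the at most four slots containing $x_1$ or $x_2$ is labelled by a sink. □

## 5. Does network structure help?

Consider a network with one origin, one destination, and a given demand. Each arc has a nonnegative continuous cost that depends on its own flow. A *Wardrop equilibrium* distributes the demand among the simple paths from origin to destination so that every path used is a cheapest one. These equilibria are the KKT points of a separable objective, the sum of the integrals of the arc costs [5].

**Theorem 3.** *There is a fixed network with one origin, one destination, a fixed demand, and fixed increasing linear costs on all arcs not leaving the origin, for which the following problem is PPAD-complete. Given nonnegative tables, not necessarily monotone, for the costs of the arcs leaving the origin, find a rational Wardrop equilibrium.*

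**Proof.** Membership follows as in Lemma 1, with the simplex of path flows in place of the box.

Add a zero row and column to $D$, with index $0$. Let $J$ be the matrix of ones of order $k+1$. For a fixed small rational $\eta>0$, the symmetric matrix

$$L=\big(I+\eta(D+J)\big)^{-1}=I-\eta(D+J)+\eta^2(D+J)^2-\cdots$$

has negative off-diagonal entries and positive row sums. Put $w_{ij}=-L_{ij}$ for $i\ne j$, and $w_i=\sum_jL_{ij}$.

The network has an origin, a destination, and inner nodes $0,\dots,k$. The demand is $d=k+1$. For $i\ne j$ there is an arc from $i$ to $j$, whose cost at flow $t$ is $t/w_{ij}$. From each $i$ there is an arc to the destination, with cost $t/w_i$.

Take an instance $(c_1,\dots,c_k,\varepsilon)$ of the approximate problem in Theorem 1. Extend each $c_j$ to $[0,d]$ with slope $1/\zeta$, for a new small parameter $\zeta$, and put $c_0=0$. Join the origin to each node $j$ by an arc with cost

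$$C+\eta c_j(t)-t,$$

where $C$ is large enough to make these costs nonnegative on $[0,d]$.

At an equilibrium, let $y_j$ be the flow from the origin to $j$, and let $p_j$ be the cost of a cheapest path from $j$ to the destination. The cost of arc $(i,j)$ is at least $p_i-p_j$, with equality if the arc is used. Its flow is therefore $w_{ij}\max(p_i-p_j,0)$. Similarly, the flow from $i$ to the destination is $w_ip_i$. Conservation of flow gives

$$y_i=w_ip_i+\sum_{j\ne i}w_{ij}(p_i-p_j)=(Lp)_i.$$

Hence $p_j=y_j+\eta(Dy)_j+\eta d$. The cheapest path whose first inner node is $j$ thus costs $C+\eta d+\eta\gamma_j$, where

$$\gamma_j=c_j(y_j)+(Dy)_j,\qquad \gamma_0=0.$$

If $y_j>0$, then $\gamma_j=\min_i\gamma_i\le0$. Since $Dy\ge0$, we get $y_j\le1+\zeta|c_j(1)|$ for $j\ge1$. For small $\zeta$ this forces $y_0>0$, so that $\min_i\gamma_i=0$.

We conclude that $\gamma_j\ge0$ for all $j$, with equality when $y_j>0$. As in Lemma 5, the vector with coordinates $\min(y_j,1)$, $j=1,\dots,k$, is an $O(\zeta)$-KKT point of (1). For small $\zeta$ it is an $\varepsilon$-KKT point, and Theorem 1 applies. □

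## 6. What do these results mean for algorithms?

Every problem in PPAD can be written as a KKT problem (1) with our one matrix $D$. So, up to polynomial time reductions, knowing that a separable objective exists gives no advantage over solving a general fixed point problem. Unless PPAD ⊆ PLS, Problem 1 cannot be reduced to descent on any efficiently computable merit function. The advantage that Lemma 1 gives to descent comes from being able to evaluate the objective.

Theorems 1 and 2 also distinguish the two goals discussed in [14], in a setting where local minimality is easy to check. Finding a local minimum of (1) cannot be reduced to finding a KKT point unless PPADS = PPAD.

Some restrictions in these results are needed for hardness. If the breakpoints are listed explicitly, all cells can be examined in polynomial time. If the marginal costs, their slopes and $1/\varepsilon$ are polynomially bounded, the projected gradient method finds an $\varepsilon$-KKT point in polynomial time.

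The graph also matters. If it is bipartite, replacing $y_j$ by $1-y_j$ on one side makes a short projected gradient step order preserving. A fixed point of this step, rounded to a fine grid, can be found in polynomial time in fixed dimension [8]. The linear program of Lemma 1 then gives an exact KKT point.

We have made no attempt to keep our graph small, and we leave two questions open. What is the complexity of Problem 1 when $D$ is the adjacency matrix of a triangle? For our matrix $D$, for which class is Problem 2 complete?
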